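# Size versus Strength in Reformulations of 0−1 Hyperbolic Programs over Integral Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For 0−1 hyperbolic programs over an integral polytope, Tawarmalani, Ahmed and Sahinidis proved that a linear reformulation strictly improves the bound obtained by maximizing each ratio separately, unless that bound is exact. We determine the cost of guaranteeing a prescribed improvement. Suppose that each denominator is a nonnegative combination of the constant 1 and $N$ variables or their complements. For $0<\gamma<1$, we construct a mixed-integer linear reformulation that achieves at least a fraction $\gamma$ of the improvement given by the exact envelopes of the individual ratios. It has no new binary variables and uses $O(N^5\theta^N)$ copies of the constraint set per ratio, where $\theta=1+\gamma(1-\gamma)^{(1-\gamma)/\gamma}$. For fixed $\gamma$, polynomially many copies suffice if each edge of the polytope changes a bounded number of variables. In general, the order $\gamma N$ of the exponent is optimal, even among semidefinite relaxations, provided they do not depend on an additive affine term of the objective. For deterministic methods that access the polytope only through linear optimization, the base $\theta$ is optimal as well.

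**Key words:** Fractional programming, Convex envelopes, Extended formulations

## 1. Introduction

A 0−1 hyperbolic program asks for the largest value of a sum of ratios of affine functions on the binary points of a polytope $P\subseteq[0,1]^n$:

$$
(H)\qquad \max\ \sum_{i=1}^m g_i(x)\quad\text{s.t.}\quad x\in X:=P\cap\{0,1\}^n,\qquad g_i(x)=\frac{A_i(x)}{B_i(x)}=\frac{a_{i0}+a_i^Tx}{b_{i0}+b_i^Tx}.
$$

The denominators are positive on $X$. Such programs arise in facility location, assortment planning and information retrieval; see the survey [3].

A single ratio is tractable whenever linear optimization over $X$ is [12]. Hence $V_{\rm UB}=\sum_i g_i^u$, with $g_i^u=\max_X g_i$, is a natural upper bound on the optimal value $V_{\rm H}$. Tawarmalani, Ahmed and Sahinidis [20] introduced eight reformulations (R1)–(R8) and compared their relaxations with this bound. Their Theorem 4.1 states that $V_{\rm H}\le V_{\rm LR3}\le V_{\rm UB}$, and that the second inequality is strict if $P$ is integral and $V_{\rm H}<V_{\rm UB}$. It does not say how large the improvement is.

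Stronger relaxations have appeared since. Conic ones were developed in [15, 19]. He, Liu and Tawarmalani [12] gave hierarchies whose last levels are convex hulls. For logit models, bounds based on parametrizing the denominator appear in [7, 13], and [13] proves guarantees relative to the optimal profit. For fixed $m$ and suitably structured $X$, approximation schemes are known [16]. We know of no earlier result that guarantees a data-independent share of the possible improvement over $V_{\rm UB}$ on general integral polytopes, short of building the full hull.

We measure this share against the bound $V_{\rm E}$ obtained by replacing every ratio with its concave envelope on $X$. No relaxation that treats the ratios separately can improve on $V_{\rm E}$. Assume that $P$ is integral and that each denominator is a nonnegative combination of 1 and $N$ variables or complements. We prove the following.

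* Any fraction $\gamma$ of $V_{\rm UB}-V_{\rm E}$ can be closed with $O(N^5\theta^N)$ copies of $P$ per ratio, where $\theta\le e^\gamma$ is defined in the abstract. If each edge of $P$ changes at most $d$ variables, then $O(N^{5+d/\varepsilon})$ copies close a fraction $1-\varepsilon$ (Theorem 4.1).
* On the unit cube our size is thus polynomial for every fixed $\gamma$. The $k$-term hierarchy of [12] needs exponential size there, even together with (R1)–(R8) and the conic inequalities of [19] (Proposition 4.3).
* The exponent $\gamma N$ has the optimal order among linear and semidefinite relaxations that are independent of an additive affine term. In this model, the fraction that polynomial size can guarantee is $\Theta(\log N/N)$ (Theorem 5.3).
* The base $\theta$ is optimal for deterministic algorithms that use $P$ only through a linear optimization oracle (Theorem 6.1).

The construction draws on known ideas. Approximate formulations by disjunction go back at least to Bienstock [2]. Fixing heavy elements and rounding along an edge is the method of Ravi and Goemans [17]. The constant $\theta$ was identified by Esmer et al. [5, 6] as the base of approximate exhaustive search for subset problems.

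Section 2 reduces the approximation of envelopes to a covering problem. Section 3 solves that problem and states the reformulation. Section 4 gives the main theorem and the comparison with earlier relaxations. Sections 5 and 6 contain the lower bounds.

## 2. Envelopes of Fractional Functions

Throughout, $P$ is integral, that is, $P=\operatorname{conv}X\ne\emptyset$. The *size* of a linear description is its number of inequalities; equations and auxiliary continuous variables are allowed. The given description of $P$ has size at most $q$. We write $[N]=\{1,\dots,N\}$, $|x|=\sum_jx_j$ and $\beta(S)=\sum_{j\in S}\beta_j$. A *literal* is a function $x_j$ or $1-x_j$.

Put $\ell_i=g_i^uB_i-A_i$, which is affine and nonnegative on $P$, and $h_i=g_i^u-g_i=\ell_i/B_i$. The convex envelope of $h_i$ on $X$ is

$$
\hat h_i(x)=\min\Big\{\sum_{v\in X}\lambda_vh_i(v)\ \Big|\ \sum_v\lambda_vv=x,\ \sum_v\lambda_v=1,\ \lambda\ge0\Big\}.
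$$

DEFINITION 2.1. Let $V_{\rm E}=V_{\rm UB}-\min_{x\in P}\sum_i\hat h_i(x)$. An upper bound $V$ on $V_{\rm H}$ *closes a fraction $\gamma$ of the gap* if $V\le V_{\rm UB}-\gamma(V_{\rm UB}-V_{\rm E})$.

Consider a convex relaxation in which the constraints of different ratios share only $x$. For every $x\in P$ it admits the values $g_i=g_i^u-\hat h_i(x)$, so its bound is at least $V_{\rm E}$. Also, $V_{\rm E}=V_{\rm H}$ if all ratios but one are affine.

REMARK 2.2. Unless P = NP, no efficiently computable bound satisfies Definition 2.1 for a fixed $\gamma>0$ with $V_{\rm H}$ in place of $V_{\rm E}$. To see this, give each of $m$ clauses $s_1\vee s_2\vee s_3$ the ratio $-1/(1+\Lambda(s_1+s_2+s_3))$, where $\Lambda>2m/\gamma$. On the cube, $V_{\rm UB}-V_{\rm H}$ is below $\gamma/2$ if the formula is satisfiable, and at least $1/2$ otherwise.

We now consider one ratio and omit its index.

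DEFINITION 2.3. The denominator has *length* $N$ if, on $X$,

$$
B=\beta_0+\sum_{j=1}^N\beta_js_j,\qquad \beta_0\ge0,\quad\beta_1\ge\dots\ge\beta_N\ge0,
$$

where the $s_j$ are literals of distinct variables. It has *drop at most* $d$ if, for all adjacent vertices $u,v$ of $P$, at most $d$ of these literals equal 1 at $u$ and 0 at $v$. Here $N,d\ge1$ are integers.

The drop is always at most $N$. Denominators with nonnegative coefficients, as in choice models, have length at most $n$. If $P$ is the intersection of the cube with an affine space, then *every* denominator has length at most $n$. Indeed, linear programming duality expresses $B-\min_PB$ on $P$ as a nonnegative combination of literals.

DEFINITION 2.4. A *$\gamma$-cover* is a finite family of nonempty polytopes $Q_r\subseteq P$, called cells, with labels $L_r>0$, such that

1. $Q_r\subseteq\operatorname{conv}\{v\in X\mid B(v)\ge L_r\}$ for every $r$;
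2. every $v\in X$ lies in a cell with $L_r\ge\gamma B(v)$.

THEOREM 2.5. *Given a $\gamma$-cover, define*

$$
\psi(x)=\min\Big\{\gamma\sum_r\lambda_r\frac{\ell(x^r)}{L_r}\ \Big|\ x=\sum_r\lambda_rx^r,\ x^r\in Q_r,\ \sum_r\lambda_r=1,\ \lambda\ge0\Big\}.
$$

*Then $\gamma\hat h\le\psi\le\hat h$ on $P$.*

*Proof.* By property 2, $\psi(v)\le h(v)$ for $v\in X$. Since $\psi$ is convex, $\psi\le\hat h$. By property 1, each $x^r\in Q_r$ is an average of points $v\in X$ with $h(v)\le\ell(v)/L_r$. Hence $\hat h(x^r)\le\ell(x^r)/L_r$, and convexity of $\hat h$ gives $\gamma\hat h\le\psi$. □

## 3. A Disjunctive Reformulation of the Hyperbolic Program

Let $\mathcal H(u)=-u\ln u-(1-u)\ln(1-u)$, and put

$$
\eta=e^{-\mathcal H(\gamma)/\gamma}=\gamma(1-\gamma)^{(1-\gamma)/\gamma},\qquad\theta=1+\eta\le e^\gamma .
$$

We use the standard facts that $\mathcal H(u)/u$ is decreasing and that

$$
\frac{e^{t\mathcal H(j/t)}}{t+1}\le\binom tj\le e^{t\mathcal H(j/t)}.\tag{1}
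$$

The next lemma is a counterpart for subsets of the weighted covering families of [6], which have size $\theta^{N+o(N)}$. Katona's device of averaging over cyclic orders gives a polynomial overhead.

LEMMA 3.1. *Let $1\le t\le N$, $k=\lceil\gamma t\rceil$ and $T_t=\binom Nk/\binom tk$. There is a family $\mathcal S_t$ of at most $\lceil N^2T_t\rceil$ $k$-subsets of $[N]$ such that every $t$-set $U\subseteq[N]$ contains some $S\in\mathcal S_t$ with $\beta(S)\ge\gamma\beta(U)$. Moreover, $T_t\le\min\{N^k,\ N(N+1)\theta^N\}$.*

*Proof.* Call a $k$-subset of $U$ good if its weight is at least $\gamma\beta(U)$. In any cyclic order of $U$, the $t$ arcs of length $k$ have average weight $(k/t)\beta(U)$, so one of them is good. Averaging over the orders shows that at least a fraction $1/t$ of the $k$-subsets of $U$ are good.

A random $k$-subset of $[N]$ is therefore good for $U$ with probability at least $1/(NT_t)$. After $\lceil N^2T_t\rceil$ independent draws, the probability that some $U$ has no good set is at most $2^Ne^{-N}<1$.

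Clearly $T_t\le N^k$. Let $j=k-1<\gamma t$. By (1), $\binom tj\ge\eta^{-j}/(t+1)$, and so

$$
T_t=\frac{N-j}{t-j}\cdot\frac{\binom Nj}{\binom tj}\le N(N+1)\binom Nj\eta^j\le N(N+1)\theta^N.\qquad\square
$$

THEOREM 3.2. *A denominator of length $N$ and drop at most $d$ has a $\gamma$-cover with $O(N^5T)$ cells, each of size at most $q+1$, where*

$$
T=\min\big\{\theta^N,\ N^{\lceil\gamma d/(1-\gamma)\rceil}\big\}.\tag{2}
$$

*Proof.* Let $t_0=\lceil d/(1-\gamma)\rceil$, so that

$$
t_0-\lceil\gamma t_0\rceil=\lfloor(1-\gamma)t_0\rfloor\ge d.\tag{3}
$$

Put $\mathcal S_0=\{\emptyset\}$, and let $F_S$ be the face of $P$ on which $s_j=1$ for all $j\in S$. We use two kinds of cells, discarding those that are empty or have label zero.

*First kind.* For $t\le\min\{N,t_0\}$ and $S\in\mathcal S_t$, take $F_S$ with label $\beta_0+\beta(S)$.

*Second kind*, used only if $t_0<N$. Let $S\in\mathcal S_{t_0}$ and $J\in[N]$. Let $\tau=\beta_J\gamma^{-p}$, where $p\ge0$ is an integer with $\gamma^{-p}\le N$. Take

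$$
\{x\in F_S\mid\omega(x)\ge d\beta_J+\tau\},\qquad\omega=\sum_{j\in[N]\setminus S}\min\{\beta_j,\beta_J\}\,s_j,
$$

with label $\beta_0+\beta(S)+\tau$.

Property 1 is clear for the first kind. An extreme point of a cell of the second kind is either a vertex of $F_S$ or lies on an edge of $F_S$. In the latter case one endpoint has $\omega\ge d\beta_J+\tau$. At most $d$ literals vanish along the edge, and each has coefficient at most $\beta_J$ in $\omega$. The other endpoint therefore has $\omega\ge\tau$. Since $B\ge\beta_0+\beta(S)+\omega$ on $F_S$, property 1 follows.

For property 2, let $v\in X$ and $U=\{j\mid s_j(v)=1\}$. If $|U|\le t_0$, Lemma 3.1 supplies a cell of the first kind. Otherwise, let $U'$ consist of the first $t_0$ indices of $U$, and let $J$ be the next one. Choose $S\in\mathcal S_{t_0}$ with $S\subseteq U'$ and $\beta(S)\ge\gamma\beta(U')$. Since $\beta_J\le\beta(U\setminus U')\le N\beta_J$, some admissible $\tau$ satisfies

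$$
\gamma\beta(U\setminus U')\le\tau\le\beta(U\setminus U').
$$

By (3), $|U'\setminus S|\ge d$, so $\omega(v)\ge d\beta_J+\tau$. Thus $v$ lies in this cell, whose label is at least $\gamma B(v)$.

Let $T'=\max\{T_t\mid 1\le t\le\min\{N,t_0\}\}$. There are $O(N^3T')$ cells of the first kind. If $t_0<N$, then $1/(1-\gamma)<N$, so $p$ takes at most $1+N\ln N$ values and there are $O(N^5T')$ cells of the second kind. By (3), $T'\le N^{t_0-d}$, which gives the second bound in (2). For the first bound, apply the construction with $d=N$, so that only the first kind occurs. □

REMARK 3.3. Randomness is needed only to attain the base $\theta$. The second bound in (2) also holds when $\mathcal S_t$ consists of all $k$-sets. Alternatively, split $[N]$ into $b$ nearly equal parts and take $F_S$ for every $S$ contained in one part. This is an explicit $(1/b)$-cover with at most $b\,2^{\lceil N/b\rceil}$ cells.

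Let $(Q_{ir},L_{ir})$ be the cover of Theorem 3.2 for ratio $i$. Write $\ell_i(x,\lambda)$ for $\ell_i(x)$ with its constant term multiplied by $\lambda$, and let $g_i^l=\min_Xg_i$. Treating $g_i$ as a variable, we obtain

$$
\begin{aligned}
({\rm R}\gamma)\quad\max\ &\sum_ig_i\\
\text{s.t. }\ &x=\sum_rx^{ir},\quad\sum_r\lambda_{ir}=1,\quad x^{ir}\in\lambda_{ir}Q_{ir},\quad\lambda_{ir}\ge0,\\
&g_i\le g_i^u-\gamma\sum_r\ell_i(x^{ir},\lambda_{ir})/L_{ir},\\
&b_{i0}g_i+\sum_jb_{ij}v_{ij}=A_i(x),\\
&g_i^lx_j\le v_{ij}\le g_i^ux_j,\qquad g_i^l(1-x_j)\le g_i-v_{ij}\le g_i^u(1-x_j),\\
&x\in\{0,1\}^n.
\end{aligned}
$$

The constraints are imposed for all $i,j,r$. The condition $x^{ir}\in\lambda_{ir}Q_{ir}$ is linear after homogenization [1]. The first two rows of constraints say that $x\in P$ and $g_i\le g_i^u-\psi_i(x)$. The next two contain the linearization used in (R3) of [20].

## 4. Strength of the Upper Bound

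Let $V_{{\rm LR}\gamma}$ be the value of the linear relaxation of $({\rm R}\gamma)$.

THEOREM 4.1. *Let $P$ be integral, let every denominator have length $N$ and drop at most $d$, and let $0<\gamma<1$. Then $({\rm R}\gamma)$ is an exact reformulation of (H) of size $O(mn+mqN^5T)$, with $T$ as in (2), and*

$$
V_{\rm H}\le V_{\rm E}\le V_{{\rm LR}\gamma}\le\min\big\{V_{\rm LR3},\ V_{\rm UB}-\gamma(V_{\rm UB}-V_{\rm E})\big\}.
$$

*If $V_{\rm H}<V_{\rm UB}$, then $V_{\rm E}<V_{\rm UB}$.*

*Proof.* At a binary point $x\in P$, the linearization forces $v_{ij}=g_ix_j$ and hence $g_i=g_i(x)$. This value is feasible because $\psi_i(x)\le h_i(x)$. So the reformulation is exact. Its size follows from Theorem 3.2.

Since $\hat h_i\le h_i$ on $X$, we have $V_{\rm H}\le V_{\rm E}$. Different ratios share only $x$, so $V_{\rm E}\le V_{{\rm LR}\gamma}$. The constraints of (R3) are implied, so $V_{{\rm LR}\gamma}\le V_{\rm LR3}$. By Theorem 2.5, every feasible point of the relaxation satisfies

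$$
\sum_ig_i\le V_{\rm UB}-\gamma\sum_i\hat h_i(x)\le V_{\rm UB}-\gamma(V_{\rm UB}-V_{\rm E}).
$$

Finally, suppose $V_{\rm E}=V_{\rm UB}$. Then all $\hat h_i$, and hence all $\ell_i$, vanish at some point of $P$. Their common zeros form a nonempty face of $P$, and any vertex of this face attains $V_{\rm UB}$. □

COROLLARY 4.2. *Under the assumptions of Theorem 4.1, polynomial size suffices to close a fraction $\Omega(\log N/N)$ of the gap, and size $O(mn+mqN^{5+d/\varepsilon})$ suffices to close a fraction $1-\varepsilon$. If $X=\{0,1\}^n$ or $X=\{x\in\{0,1\}^n\mid|x|=p\}$, then size $O(mn^{6+2/\varepsilon})$ closes a fraction $1-\varepsilon$, for coefficients of arbitrary sign.*

*Proof.* Use $\theta^N\le e^{\gamma N}$ and $\lceil(1-\varepsilon)d/\varepsilon\rceil\le d/\varepsilon$. In the two special cases, $P$ is an affine section of the cube and its edges change at most two variables. Thus $N\le n$, $d\le2$ and $q=2n$. □

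We next compare with earlier relaxations on the cube. In lifted form, the $k$-term relaxation of [12] assigns to each ratio a linear functional $\nu$ on the multilinear polynomials of degree at most $k+1$. The functional is nonnegative on products of at most $k+1$ literals, and

$$
\nu(B)=1,\qquad\nu(Bx_j)=x_j,\qquad g=\nu(A).
$$

We add the conic inequalities $\nu(s)B(x)\ge s(x)^2$, where $s$ is 1 or a literal [19].

For $k\ge1$, this system implies the relaxations of (R1)–(R8) on the cube. In the notation of [20], take $f=\nu(1)$, $u_j=\nu(x_j)$ and $v_j=\nu(Ax_j)$. Each linearization inequality then reads $\nu(s\alpha)\ge0$, where $s$ is a literal and $\alpha$ is affine and nonnegative on the cube. Such an $\alpha$ is a nonnegative combination of 1 and literals.

PROPOSITION 4.3. *Let $1\le k<n-1$. There is an unconstrained instance with two ratios and $n+1$ variables on which this system closes at most a fraction $4\sqrt{(k+1)/n}$ of the gap.*

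*Proof.* Let $\lambda=(k+1)/n$, $\sigma=x_1+\dots+x_n$, and

$$
g_1=-\frac{1-x_0}{1+\Lambda x_0+\sigma},\qquad g_2=-x_0-\lambda\sigma .
$$

Then $V_{\rm UB}=0$. Since $1/(1+\sigma)+\lambda\sigma\ge2\sqrt\lambda-\lambda\ge\sqrt\lambda$, we have $V_{\rm E}=V_{\rm H}\le-\sqrt\lambda$.

The constraints for $g_2$ hold at every $x$, with $\nu$ the expectation under the product distribution of mean $x$. For $g_1$, put $\rho=1/(n+k+1)$. Let $\nu(1)=(k+1)\rho$, let $\nu(x_j)=\rho$ for $j\ge1$, and let $\nu$ vanish on all other monomials. The linear constraints hold with $x_0=0$ and $x_j=2\rho$, and the objective value is at least $-3\lambda$.

Mix this solution with the binary solution $(1,0,\dots,0)$, giving the latter weight $\lambda$. The mixture has objective value at least $-4\lambda$. It also has $B(x)\ge\lambda(\Lambda+1)$ and $\nu(x_0)=\lambda/(\Lambda+1)$, so the conic inequality for $s=x_0$ holds. For every other $s$ we have $\nu(s)\ge(1-\lambda)\rho$, so the inequality holds when $\Lambda$ is large. □

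A fixed fraction therefore requires $k=\Omega(n)$ in this hierarchy, and hence exponentially many constraints.

## 5. Lower Bounds on the Size of Reformulations

The lower bounds use the following instances. Let $1\le k<t<N$ and $m=t-k+1$. The variables are blocks $x^1,\dots,x^m\in\{0,1\}^N$ and a further binary vector $z$.

For $i\in[m]$, let $X_i$ consist of all points with $|x^i|=k$ and $|x^{i'}|=t+1$ for $i'\ne i$, with $z$ arbitrary. Let $X_0$ be any set of binary points $(y,\dots,y,z)$ with $|y|=t$. Put

$$
X=X_0\cup X_1\cup\dots\cup X_m,\qquad g_i=-\frac km\cdot\frac{t+1-|x^i|}{|x^i|}.\tag{4}
$$

The denominators have length $N$, and every $g_i^u$ is zero. The objective equals $-k/t$ on $X_0$ and $-1$ elsewhere. Let $P_0=\operatorname{conv}(X_1\cup\dots\cup X_m)$.

LEMMA 5.1. *(a) For (4), $V_{\rm E}=V_{\rm H}$, also after any affine term is added to the objective.*

*(b) Let $y$ and $z$ have entries in $[0,1]$, with $|y|=t$. If at most $k$ entries of $y$ exceed $1-1/m$, then $(y,\dots,y,z)\in P_0$.*

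*Proof.* (a) On $X$,

$$
h_i=\frac{t+1-|x^i|}m-\frac{t-k}{mt}\,\mathbf 1_{X_0}.
$$

A convex decomposition of a point that maximizes the weight on $X_0$ is therefore optimal for all envelopes simultaneously.

(b) Choose $u$ with $|u|=k$ and

$$
\max\{0,my_j-m+1\}\le u_j\le\min\{1,my_j\}.
$$

This is possible because the lower bounds sum to at most $k$ and the upper bounds to at least $t$. Then $v=(my-u)/(m-1)$ lies in $[0,1]^N$ and $|v|=t+1$. The point with $u$ in block $i$, $v$ in the other blocks, and the given $z$ lies in $\operatorname{conv}X_i$. The average of these $m$ points is $(y,\dots,y,z)$. □

DEFINITION 5.2. A *semidefinite relaxation of size $r$* is a set $\mathcal K\subseteq\mathbb R^n\times\mathbb R$ that contains $(v,\sum_ig_i(v))$ for all $v\in X$ and is an affine image of an affine section of the positive semidefinite cone of order $r$. It has *strength* $\gamma$ if, for every additional affine term $g_{m+1}$, the bound $\sup\{\xi+g_{m+1}(x)\mid(x,\xi)\in\mathcal K\}$ closes a fraction $\gamma$ of the gap of the enlarged problem.

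This includes linear and second-order cone relaxations, and it allows the ratios to be treated jointly. The relaxation of $({\rm R}\gamma)$ has strength $\gamma$, since an affine term is its own envelope. Some independence from the objective is necessary, as otherwise the single inequality $\xi\le V_{\rm H}$ would suffice.

THEOREM 5.3. *For every positive integer $K$ there is $\delta\in(0,1)$ with the following property. Let $N\ge2$, $0<\gamma<1$ and $\delta\gamma N\ge\log_2N$. Then there are $q\le2^{\gamma N}$ and an instance with $m,n\le q$, denominators of length $N$, and an integral polytope of size at most $q$, for which every semidefinite relaxation of strength $\gamma$ has size at least*

$$
q^K\,2^{\delta\gamma N}.
$$

Thus, in this model, no size bound of the form $(mnq)^{O(1)}2^{o(\gamma N)}$ is possible, and polynomial size cannot guarantee a fraction of larger order than $\log N/N$. The sharpness is in terms of $N$. The hard instances have many more than $N$ variables, and their constraints use auxiliary continuous variables.

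We need three published results. A *degree-$\Delta$ pseudo-density* is a function $\mathcal D:\{0,1\}^C\to\mathbb R$ with $\mathbb E\mathcal D=1$ and $\mathbb E[\mathcal Dp^2]\ge0$ whenever $\deg p\le\Delta/2$. Expectations are uniform. The *psd rank* of a matrix is the least order of positive semidefinite matrices $U_i,V_j$ such that its entries are $\operatorname{tr}(U_iV_j)$.

* **(F1)** [4, 8] If affine functions are nonnegative on a semidefinite relaxation of size $r$, then the matrix of their values at points of the relaxation has psd rank at most $r+1$.
* **(F2)** [9, 18] For every $\Delta$ there is an unsatisfiable system of equations over $\mathbb F_2$, each involving three of $C$ variables, and a degree-$\Delta$ pseudo-density $\mathcal D$ with $\mathbb E[\mathcal D\phi]=0$. Here $\phi$ counts the violated equations.
* **(F3)** [14, Theorem 3.8] Let $f:\{0,1\}^C\to[0,1]$, $\varepsilon\in(0,1]$ and $L\ge2C$. Suppose that $\mathbb E[\mathcal Df]<-\varepsilon$ for a degree-$\Delta$ pseudo-density $\mathcal D$. Consider the matrix $(f(\chi_S))$, indexed by the $C$-subsets $S$ of $[L]$ and by $\chi\in\{0,1\}^L$. For a universal constant $c_0>0$, its psd rank is at least

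$$
\Big(\frac{c_0\varepsilon L}{\Delta C^2\|\mathcal D\|_\infty\ln L}\Big)^{\Delta/4}\Big(\frac{\varepsilon}{\|\mathcal D\|_\infty}\Big)^{3/2}\sqrt{\mathbb Ef}.
$$

The main task is to choose $X_0$ so that it is hard to describe while $\operatorname{conv}X$ is easy. We take a code that is list decodable from erasures (compare [11]). We then show that a local relaxation of this code lies inside $\operatorname{conv}X$.

*Proof of Theorem 5.3.* **Step 1. Parameters.** Apply (F2) with $\Delta=36(K+1)$, obtaining $C\ge3$, $\phi$ and $\mathcal D$. Constants in this proof may depend on $K$. Put

$$
t=\lfloor N/2^C\rfloor,\qquad w=\lfloor\gamma t/(4C)\rfloor,\qquad k=2w,\qquad D=\lceil3\log_2N\rceil,\qquad q=2^{6w}.
$$

If $\delta$ is small enough, then $w$ exceeds any prescribed constant, $w\ge\delta\gamma N$, and $w\ge CD$. Moreover,

$$
k/t\le\gamma/2,\qquad m\ge3Cw+1,\qquad1/\gamma\le N\le2^{w/9},\qquad q\le2^{\gamma N}.\tag{5}
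$$

There are vectors $e_1,\dots,e_t\in\mathbb F_2^w$ such that any $k$ of them span a subspace of codimension at most $D$. Indeed, for random vectors, the probability that some $k$ of them are annihilated by $D$ independent linear forms is at most

$$
t^k\,2^{wD}\,2^{-kD}=(t^22^{-D})^w<1 .
$$

**Step 2. The set $X_0$.** Let $M\in\mathbb F_2^{w\times C}$ have columns $M_1,\dots,M_C$. The vector $y(M)$ has one group of $2^C$ entries for each $p\in[t]$, namely the unit vector indicating $e_p^TM\in\mathbb F_2^C$. It is padded with zeros to length $N$. The vector $z(M)$ has one group of $8^w$ entries for each triple of columns, namely the unit vector indicating their values. Let $X_0$ consist of all points $(y(M),\dots,y(M),z(M))$.

Let $I$ be a set of $D$ rows and let $\alpha\in\mathbb F_2^{I\times C}$. Define $R_{I,\alpha}$ as the set of $(y,z)$, with zero padding, for which there are distributions $\mu_1,\dots,\mu_C$ on $\mathbb F_2^w$ such that:

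* $\mu_l$ is supported on vectors that agree on $I$ with column $l$ of $\alpha$;
* group $p$ of $y$ is a distribution whose $l$-th marginal is the law of $e_p^TM_l$ for $M_l\sim\mu_l$;
* each group of $z$ is a distribution whose marginals are the three corresponding $\mu_l$.

Put

$$
R=\bigcap_I\operatorname{conv}\bigcup_\alpha R_{I,\alpha}.
$$

This polytope contains every $(y(M),z(M))$. There are at most $4^w$ pairs $(I,\alpha)$, and each $R_{I,\alpha}$ has size $O(8^w)$. By [1], $R$ has size $O(32^w)$.

**Step 3. Integrality.** We claim that $(y,\dots,y,z)\in\operatorname{conv}X$ for every $(y,z)\in R$.

Let $S$ index the $k$ largest entries of $y$, and put $\tau=1-\min_{j\in S}y_j$. If $\tau\ge1/m$, then Lemma 5.1(b) applies. Otherwise these entries exceed $1/2$, so they lie in distinct groups. They prescribe the value of $e_p^TM$ for $k$ indices $p$. Choose $I$ so that these vectors $e_p$ and the unit vectors indexed by $I$ span $\mathbb F_2^w$.

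Write $(y,z)=\sum_\alpha\pi_\alpha(y^\alpha,z^\alpha)$ as a convex combination with $(y^\alpha,z^\alpha)\in R_{I,\alpha}$. Put $\tau_\alpha=\sum_{j\in S}(1-y_j^\alpha)$, so that $\sum_\alpha\pi_\alpha\tau_\alpha\le k\tau$.

Fix $\alpha$ with $\tau_\alpha<1/C$. Under each associated distribution $\mu_l$, the $k$ prescribed equations for column $l$ hold with probability at least $1-\tau_\alpha$. Together with the entries on $I$, these equations determine the column. Hence there is a matrix $M^\alpha$ with $\mu_l(M^\alpha_l)\ge1-\tau_\alpha$ for all $l$. A union bound within each group gives

$$
(y^\alpha,z^\alpha)\ge(1-C\tau_\alpha)\,(y(M^\alpha),z(M^\alpha)).
$$

Summing over these $\alpha$, we obtain

$$
(y,z)=\sum_M\lambda_M\,(y(M),z(M))+(y',z'),\qquad\lambda\ge0,\quad(y',z')\ge0.\tag{6}
$$

Every group of $(y',z')$ has mass $\rho=1-\sum_M\lambda_M$, and $\rho\le Ck\tau=2Cw\tau$.

We now move further mass into the remainder $(y',z')$. Choose an affine basis, over $\mathbb F_2$, from among the matrices in the support of $\lambda$. Decrease the weight of each basis member at unit rate, and increase the remainder so as to preserve (6). Choose a new basis whenever a weight reaches zero, and stop at time $\tau$. A basis has at most $Cw+1$ members, so by (5) the final mass satisfies

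$$
\rho\le(3Cw+1)\tau\le m\tau .
$$

Fix $j\notin S$. Throughout the process,

$$
\rho-y_j'=1-y_j-\sum_{M:\ y(M)_j=0}\lambda_M,\tag{7}
$$

and this quantity is initially nonnegative. If the sum in (7) ends at zero, then $\rho-y_j'=1-y_j\ge\tau$. Otherwise, the support of $\lambda$ was never contained in $\{M\mid y(M)_j=1\}$, which is an affine subspace or empty. Every basis therefore had a member outside this set, and the sum decreased by at least $\tau$. In both cases, $\rho-y_j'\ge\tau\ge\rho/m$ at the end.

If $\rho=0$, the claim follows from (6). Otherwise $(y',z')/\rho$ satisfies the assumptions of Lemma 5.1(b), and the claim again follows from (6).

Consequently, $P=\operatorname{conv}X$ is the convex hull of $P_0$ and $\{(y,\dots,y,z)\mid(y,z)\in R\}$. We have $n=O(8^w)$, and $P_0$ has size $O(mn)$. So $P$ has size $O(32^w)$. For large $w$, this size, $m$ and $n$ are all at most $q$.

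**Step 4. The size bound.** For each $\chi:\mathbb F_2^w\to\{0,1\}$ there is a linear function $c_\chi$ with nonnegative coefficients such that

$$
c_\chi(z(M))=\phi(\chi(M_1),\dots,\chi(M_C))\ge1 .
$$

It exists because each equation involves only three columns. Take $g_{m+1}=-c_\chi(z)$. Then $V_{\rm UB}=0$ and, by Lemma 5.1(a), $V_{\rm E}=V_{\rm H}=-1$.

A relaxation of strength $\gamma$ and size $r$ therefore satisfies

$$
c_\chi(z)-\xi\ \ge\ \gamma\ \ge\ \gamma/2+k/t .
$$

At the point of $X_0$ given by $M$ we have $\xi=-k/t$. The slack of the inequality $c_\chi(z)-\xi\ge\gamma/2+k/t$ at this point is $\phi(\chi(M_1),\dots,\chi(M_C))-\gamma/2$.

Let $E$ be the number of equations and let $f=(\phi-\gamma/2)/E$. Then $1/(2E)\le f\le1$ and $\mathbb E[\mathcal Df]=-\gamma/(2E)$. Up to scaling and transposition, the slack matrix contains the matrix of (F3) with $L=2^w$. Apply (F1), then (F3) with $\varepsilon=\gamma/(4E)$, and then (5). For a constant $c_1>0$ and large $w$,

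$$
r+1\ \ge\ c_1\Big(\frac{\gamma2^w}{w}\Big)^{\Delta/4}\gamma^{3/2}\ \ge\ c_1\,2^{7(K+1)w-w/6}\ \ge\ q^K2^w+1 .
$$

Since $w\ge\delta\gamma N$, the proof is complete. □

## 6. Lower Bounds for Oracle Algorithms

An *oracle algorithm* is deterministic and is given the ratios explicitly. It accesses the integral polytope $P$ only by requesting a maximizer of a linear function, and it must return an upper bound on $V_{\rm H}$.

When $d=N$, our cells are faces obtained by fixing literals. Linear optimization over the epigraph of $\psi_i$ then takes one call per cell. By the equivalence of optimization and separation [10], for rational data a fraction $\gamma$ of the gap can be closed with $\theta^N$ calls, up to a factor polynomial in the input length. This base cannot be reduced. As in [5], the proof hides one set from the oracle.

THEOREM 6.1. *Fix $0<\gamma<1$ and let $N$ be sufficiently large. An oracle algorithm that closes a fraction $\gamma$ of the gap on all instances with denominators of length $N$, $m\le N$ and $n\le N^2$ makes at least $\theta^N/(N+1)^3$ calls in the worst case.*

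*Proof.* Choose $k$ to maximize $\binom Nk\eta^k$, and put $t=\lfloor k/\gamma\rfloor+1$. Since $k=N\eta/\theta+O(1)$ and $\eta/\theta<\gamma$, we have $1\le k<t<N$. Also $k/t<\gamma\le k/(t-1)$. By the choice of $k$ and by (1),

$$
\binom Nk\ge\frac{\theta^N\eta^{-k}}{N+1},\qquad\binom tk\le t\binom{t-1}k\le N\eta^{-k}.\tag{8}
$$

Run the algorithm on (4) with $X_0=\emptyset$ and without $z$. Consider a query $c=(c^1,\dots,c^m)$. Let $S_i$ index the $k+1$ largest entries of $c^i$, and let $W^i_s$ be the sum of its $s$ largest entries.

Suppose that a $t$-set $U$ omits some $j\in S_i$. At most $k$ entries exceed $c^i_j$, so $c^i(U)\le W_k^i+(m-1)c_j^i$. Also $c^i(U)+c_j^i\le W_{t+1}^i$. Hence

$$
m\,c^i(U)\le W_k^i+(m-1)W_{t+1}^i.\tag{9}
$$

If $U$ contains no $S_i$, summing (9) over $i$ shows that the value of $c$ at $(\mathbf 1_U,\dots,\mathbf 1_U)$ is at most $\frac1m\sum_i\max_{X_i}c$. The oracle's answer then remains correct when this point is added to $X$.

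By (8), one query rules out at most a fraction

$$
m\binom t{k+1}\Big/\binom N{k+1}\ \le\ m\binom tk\Big/\binom Nk\ \le\ (N+1)^3\theta^{-N}
$$

of the sets $U$. With fewer calls than claimed, some $U$ survives all queries. The algorithm then returns the same bound $V$ when $X_0=\{(\mathbf 1_U,\dots,\mathbf 1_U)\}$. Validity on that instance requires $V\ge-k/t>-\gamma$. The guarantee on the original instance requires $V\le-\gamma$, a contradiction. □

REMARK 6.2. In the oracle model, the sign condition in Definition 2.3 cannot be omitted. Take $t=k+1=\lfloor N/2\rfloor$, so that $m=2$, and use the ratios

$$
g_i=-\frac\gamma2\cdot\frac{t+1-|x^i|}{|x^i|-k+\gamma}.
$$

The objective is $-\gamma/(1+\gamma)$ on $X_0$ and $-1$ elsewhere. The same proof shows that closing a fraction $\gamma$ takes at least $\frac12\binom Nt$ calls, however small $\gamma$ is.

Finally, for polytopes with short edges, the exponent in Corollary 4.2 has the right order in $1/\varepsilon$ in the oracle model.

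PROPOSITION 6.3. *Let $2\le t<N$. An oracle algorithm that closes a fraction greater than $1-1/(2t)$ of the gap on all instances with $m=2$, $n=N$, length $N$ and drop at most 2 makes at least $\binom Nt$ calls in the worst case.*

*Proof.* Let $X$ consist of the layers $|x|=t-1$ and $|x|=t+1$, and possibly one point $\mathbf 1_U$ with $|U|=t$. Suppose that two points of $X$ differ in at least three coordinates. Their midpoint is a convex combination of the centroids of these layers within the subcube they span. This combination gives positive weight to a third vertex, so the two points are not adjacent. Hence the drop is at most 2.

Take

$$
g_1=-\frac{t+1-|x|}{|x|},\qquad g_2=-\frac{|x|-t+1}{t-1}.
$$

Then $V_{\rm UB}=0$ and $V_{\rm E}=V_{\rm H}$. The objective is $-2/(t-1)$ on the two layers, and $1-1/(2t)$ times this value at $\mathbf 1_U$. The algorithm must therefore distinguish the instance without $\mathbf 1_U$ from every instance with it. By (9) with $k=t-1$ and $m=2$, each query rules out at most one set $U$. □
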